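# How Much Regularization Does Adaptively Regularized Cost-Sensitive Online Classification Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—ARCSOGD is a second order algorithm for cost-sensitive online classification, with learning rate $\eta$, regularization parameter $\gamma$ and cost ratio $\rho$. Its published guarantees depend on the largest distance between its iterates and the comparator, which is left unbounded. We ask how large $\gamma$ must be for the algorithm to control its own iterates, and find three thresholds. First, we determine the best-tuned worst-case regret up to constants for every $\gamma\ge1$, dimension $d$ and horizon $T$. It is $O(\sqrt T)$ exactly when $\gamma=\Omega(T^{5/4})$, and the diagonal variant needs $\gamma=\Omega(T^{3/2})$. Second, a second order bound on the misclassification cost needs far less: in fixed dimension $d\ge4$, $\gamma$ of order $d\ln T$ is necessary and sufficient. Third, on separable streams there is a sharp transition from finitely to infinitely many mistakes at the margin $(1+o(1))(\eta+2\rho)/(4\eta\gamma)$.**

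***Keywords*—Cost-Sensitive Classification; Online Learning; Adaptive Regularization; Lower Bounds**

## I. Introduction

Many data streams are imbalanced, so that a missed positive costs more than a false alarm. For such streams, Zhao, Zhuang, Wu, Li and Hoi [1] proposed Adaptively Regularized Cost-Sensitive Online Gradient Descent (ARCSOGD). It combines a hinge loss with uneven margins and a covariance matrix $\Sigma_t$. They proved that its regret against a comparator $u$ is at most

$$\frac{D^2}{2\eta}\mathrm{Tr}(\Sigma_{T+1}^{-1})+\frac{\eta\gamma}{2}\ln\det\Sigma_{T+1}^{-1},\qquad D=\max_t\|\mu_t-u\|,$$

where $\mu_t$ are the iterates. They read this as an $O(\sqrt T)$ rate and used $\gamma=1$ in their experiments.

The inequality is correct, but that reading treats $D$ as a constant. The algorithm has no projection step, and $D$ depends on both $\eta$ and the stream. This raises a basic question: *when does ARCSOGD stabilize itself?*

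We answer with matching upper and lower bounds for the unmodified algorithm. At $\gamma=1$, the worst-case regret is at least linear for every learning rate. The rate $\sqrt T$ is reached only when $\gamma$ is so large that $\Sigma_t$ stays within $O(T^{-1/4})$ of the identity. The cost-sensitive measures behave much better and admit a second order guarantee with logarithmic $\gamma$. For separable streams, we locate the boundary of stability with its exact leading constant.

Section II discusses earlier work, and Section III states the results. Section IV derives explicit parameters for anomaly detection, and Section V concludes. The proofs are in the Appendix.

## II. Related Work

### A. Cost-sensitive Classification

Wang, Zhao and Hoi [2] reduced weighted sensitivity and specificity, as well as weighted cost, to a common objective and optimized its surrogates by first order updates. ARCSOGD [1] adds the adaptive regularization of AROW [3]. The journal version [4] adds a second loss and sketching. Its guarantees still contain $D$, and we know of no analysis of this algorithm that removes it.

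### B. Online Learning

The Perceptron makes at most $1/\theta^2$ mistakes at margin $\theta$ [5]. The Second Order Perceptron [6] has a mistake bound in terms of a log-determinant. Theorem 3 below gives a bound of that type for the different recursion of ARCSOGD.

This recursion is the Online Newton Step [7] with the projection deleted. Identity (2) and the log-determinant estimate below come from the analysis in [7]. Later methods avoid the expensive projection by using a projection onto a slab [8], a barrier [9], occasional projections [10], or Euclidean projections with rescaled gradients [11]. All of them change the algorithm, whereas we ask when no change is needed.

The closest negative result is due to Orabona and Pál [12]. They showed that scale-free mirror descent, including a form of AdaGrad, can have linear or worse regret on unbounded domains. Our regret lower bounds share their idea that a shrinking step size makes an excursion expensive to undo. Here the losses are nonnegative, the metric is a full matrix, and the bounds are tight across all $\gamma\ge1$. One construction also uses the classical fact that many small projections approximate a rotation, as exploited in [13].

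## III. Stability of Adaptively Regularized Cost-Sensitive Online Classification

### A. Problem Settings

A stream consists of examples $(x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ with $\|x_t\|\le1$. We assume $\eta>0$, $\gamma\ge1$, $\rho\ge1$ and $T\ge3$. Put $z_t=y_tx_t$, and let $\rho_t$ be $\rho$ for a positive example and $1$ for a negative one. The loss is

$$\ell_t(u)=\max(0,\rho_t-u^\top z_t).$$

Let $T_p,T_n$ count the positive and negative examples, and let $M_p,M_n$ count the mistakes on them. The two measures of [1] are

$$sum=1-\frac{\alpha_n}{T_n}(\rho M_p+M_n)\ \text{ with }\rho=\frac{\alpha_pT_n}{\alpha_nT_p},\qquad cost=c_n(\rho M_p+M_n)\ \text{ with }\rho=\frac{c_p}{c_n}.$$

Here $\alpha_p,\alpha_n$ weight sensitivity and specificity, and $c_p,c_n$ are the two costs.

The worst-case regret is

$$R(\eta)=\sup_{\text{streams}}\ \sup_{\|u\|\le1}\ \sum_{t=1}^T[\ell_t(\mu_t)-\ell_t(u)].$$

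A stream has *margin* $\theta$ if some unit vector $u$ satisfies $u^\top z_t\ge\theta$ for all $t$. We write

$$K=d\ln\Big(1+\frac{T}{d\gamma}\Big).$$

In regret bounds, the constants in $O$, $\Omega$ and $\asymp$ depend only on $\rho$.

### B. Algorithms

ARCSOGD starts from $\mu_1=0$, $\Sigma_1=I$ and predicts $\mathrm{sign}(\mu_t^\top x_t)$. A round is *active* if $\ell_t(\mu_t)>0$. Only active rounds change the state:

$$\Sigma_{t+1}=\Sigma_t-\frac{\Sigma_tx_tx_t^\top\Sigma_t}{\gamma+x_t^\top\Sigma_tx_t},\qquad \mu_{t+1}=\mu_t+\eta\Sigma_{t+1}z_t.$$

The variant ARCSOGD$_{diag}$ discards the off-diagonal entries in the update of either $\Sigma_t$ or $\Sigma_t^{-1}$. Our result for it covers both conventions.

Set $\lambda=\eta\gamma$, $w_t=\mu_t/\lambda$ and $A_t=\gamma\Sigma_t^{-1}$, and call $a_t=z_t^\top w_t$ the *score*. A round is active exactly when $a_t<\rho_t/\lambda$, and then

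$$A_{t+1}=A_t+z_tz_t^\top,\qquad w_{t+1}=w_t+A_{t+1}^{-1}z_t.\tag{1}$$

For any $v$, put $\delta_t=z_t^\top(v-w_t)$ and $q_t=z_t^\top A_{t+1}^{-1}z_t$. Expanding the square gives

$$\|w_{t+1}-v\|_{A_{t+1}}^2=\|w_t-v\|_{A_t}^2+\delta_t^2-2\delta_t+q_t.\tag{2}$$

The step contributes $-2\delta_t$, and the growth of the metric contributes $\delta_t^2$. The first dominates when $0<\delta_t<2$. When $\delta_t>2$, the second dominates and the potential increases. Our results determine when a stream can drive the algorithm from the first regime into the second.

### C. Theoretical Analysis

We begin with the regret.

**Theorem 1.** *Let*

$$\Psi=\frac1\eta+\eta\gamma K+\frac{T^{3/2}}{\gamma\sqrt\eta}.$$

*ARCSOGD always satisfies $R(\eta)=\Omega(\min\{T,\Psi\})$. If $\Psi\le T/(2\sqrt\rho)$, then $R(\eta)\asymp\Psi$. Moreover,*

$$\inf_{\eta>0}R(\eta)\asymp\min\Big\{T,\ \sqrt T+T\,(K/\gamma)^{1/3}\Big\}.$$

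**Remark.** The best-tuned regret has order $T$ at $\gamma=1$ and order $T^{2/3}$ at $\gamma=T$. It is $O(\sqrt T)$ if and only if $\gamma=\Omega(T^{5/4})$, and then $\|\Sigma_t-I\|\le T/\gamma=O(T^{-1/4})$.

The upper bound also holds for all nonnegative convex 1-Lipschitz losses with $\ell_t(0)\le\rho$, taking $-z_t$ to be a subgradient. Its proof uses only $\lambda a_t\le\rho$ and the linearized regret, both of which follow from convexity. Thus Theorem 1 also characterizes the unprojected Online Newton Step on this class.

The diagonal variant does not satisfy (2), and it is strictly less stable.

**Theorem 2.** *For $d\ge2$, ARCSOGD$_{diag}$ satisfies*

$$\inf_{\eta>0}R(\eta)\asymp\min\{T,\ \sqrt T+T^2/\gamma\}.$$

We next turn to the cost-sensitive measures.

**Theorem 3.** *Let $G=K+3(\rho T_p+T_n)/(\eta\gamma)$.*

*(a) If $G\le\gamma$, then for every $u\in\mathbb R^d$, ARCSOGD satisfies*

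$$\rho M_p+M_n\le\sum_{t=1}^T\ell_t(u)+\sqrt{G\Big(\gamma\|u\|^2+\sum_{t\text{ active}}(u^\top x_t)^2\Big)}+\frac43G\max_t|u^\top x_t|.$$

*(b) There is an absolute constant $C$ with the following property. For every $d\ge4$ and $\gamma\ge1$, there are an infinite sequence $(z_t)$ and an integer*

$$n_0\le2d\gamma\,(\exp(C\gamma/d)-1)$$

*such that $(z_t)_{t>n_0}$ has margin $1/2$, yet ARCSOGD errs in every round $t>n_0$. The same sequence works for all $\eta$, all $\rho$ and all labels.*

**Remark.** If $\gamma\ge2K$ and $\eta$ is large enough, then $G\le2K\le\sqrt{2T}$. The remainder in (a) is then $O(\|u\|\sqrt{T(1+K)})$, which is $o(T)$ for bounded $u$. Conversely, $T=d\gamma(\exp(K/d)-1)$, so convexity gives $n_0\le2C\gamma T/K$ when $K\ge C\gamma$. For $\gamma=o(K)$, almost every prediction is therefore wrong, even if $\eta$ is chosen in hindsight. The threshold $\gamma\asymp K$ has order $d\ln T$ for fixed $d$, and order $\sqrt T$ for $d\ge\sqrt T$.

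For separable streams the threshold is sharp.

**Theorem 4.** *Let $\theta_c=(\eta+2\rho)/(4\eta\gamma)$.*

*(a) If $\theta/(1+\theta)^2>\theta_c$, then on every stream with margin $\theta$, in any dimension, the number of active rounds of ARCSOGD is at most*

$$\frac{\gamma}{\theta/(1+\theta)^2-\theta_c}.$$

*(b) For every $\varepsilon>0$ there is $\theta_0>0$, independent of $\eta,\gamma,\rho$, with the following property. If $\theta\le\min\{\theta_0,\theta_c/(1+\varepsilon)\}$, then on some infinite, finite-dimensional stream with margin $\theta$, ARCSOGD errs in all but finitely many rounds.*

**Remark.** The supremum of the margins that permit infinitely many mistakes is thus $(1+o(1))\theta_c$ as $\theta_c\to0$. Raising the cost ratio raises this critical margin. For $\gamma=(1+\theta)^2/(2\theta)$ and $\eta\to\infty$, the bound in (a) tends to $(1+\theta)^4/\theta^2$, which has the Perceptron's leading constant.

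## IV. Application to Online Anomaly Detection

Theorem 3 yields parameters that do not depend on the algorithm's own trajectory. Take

$$\gamma=2d\ln(1+T),\qquad \eta\ge6\rho T/\gamma^2,$$

so that $G\le\gamma$. With $\rho=\alpha_pT_n/(\alpha_nT_p)$, every $u$ satisfies

$$sum\ge1-\frac{\alpha_n}{T_n}\Big[\sum_{t=1}^T\ell_t(u)+\frac73\gamma\|u\|+\sqrt{\gamma T}\,\max_t|u^\top x_t|\Big].$$

With $\rho=c_p/c_n$, the $cost$ is at most $c_n$ times the bracket. The norm $\|u\|$ is multiplied by $d\ln T$, whereas first order bounds multiply it by $\sqrt T$. This helps when anomalies are separated along a direction of small variance, so that a good classifier has a large norm but moderate outputs.

## V. Conclusion

We determined how much regularization ARCSOGD needs for its regret, its cost and its convergence on separable streams. These are worst-case results over $\|x_t\|\le1$, the assumption under which [1] states its rate. They do not contradict the experiments of [1] on normalized, randomly permuted data, and the absolute constants in our lower bounds are not optimized. The thresholds under random order remain open.

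## Appendix

### A. Preliminaries

Sums over $t$ in the proofs run over active rounds. With $s_t=z_t^\top A_t^{-1}z_t$, we have

$$q_t=\frac{s_t}{1+s_t}\le\ln(1+s_t)=\ln\frac{\det A_{t+1}}{\det A_t}.$$

Hence $q_t\le1/\gamma$, and $\sum_{t\le T}q_t\le K$ by the AM–GM inequality for the eigenvalues. From (1),

$$A_{t+1}w_{t+1}=A_tw_t+(1+a_t)z_t.\tag{3}$$

Suppose that $z$ is presented in $n$ consecutive active rounds from the state $(w,A)$, and let $s=z^\top A^{-1}z$. By the Sherman–Morrison formula, the new state is

$$w'=w+A^{-1}z\sum_{k=1}^n\frac1{1+ks},\qquad A'=A+nzz^\top.\tag{4}$$

During these rounds the score of $z$ increases monotonically, by at most $\ln(1+ns)\le ns$ in total.

A unit vector $f$ is *fresh* if it is orthogonal to all past examples. In that case $Af=\gamma f$ and $f^\top w=0$.

**Lemma 1.** *If $G\le\gamma$, then $\|w_t\|_{A_t}^2\le G$ for all $t\le T+1$, and $\sum_t|a_t|\le4G/3$.*

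*Proof:* Suppose the first bound holds up to time $t$. For $j\le t$ we have $|a_j|\le\sqrt{G/\gamma}\le1$. Thus $a_j^2+2a_j\le3a_j^+-a_j^-$, where $a^\pm=\max(0,\pm a)$. Activity gives $\sum_ja_j^+\le(\rho T_p+T_n)/\lambda$. By (2) with $v=0$,

$$0\le\|w_{t+1}\|_{A_{t+1}}^2\le G-\sum_{j\le t}a_j^-.$$

This completes the induction and gives $\sum a_j^-\le G$. Also $\sum a_j^+\le G/3$. ■

The next lemma shows that one sufficiently negative score can be exploited forever.

**Lemma 2.** *Suppose $\|p\|\le1/\sqrt2$ and $p^\top w\le-400$, and let $f_0\perp p$ be fresh. Then there is an infinite continuation with $z_t\in p+\mathbb Rf_0$, $\|z_t\|\le1$ and $a_t\le-1$ in every round.*

*Proof:* Let $\Gamma=1/(p^\top A^{-1}p)\ge1$ and $f=\sqrt{\gamma/\Gamma}\,f_0$. Then $\|f\|\le\|p\|$, so $z(\xi)=p+\xi f$ has norm at most $1$ for $|\xi|\le1$.

Recursion (1) and its scores are invariant under $(z,w,A)\mapsto(Lz,L^{-\top}w,LAL^\top)$. Taking $L=\sqrt\Gamma A^{-1/2}$, we may assume that initially $A=\Gamma I$ and that $p,f$ are orthonormal.

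We proceed in cycles. Each cycle starts with numbers $m\ge10^{10}$ and $\xi$ such that

$$A\preceq m\Gamma I,\qquad z(\xi)^\top w\le-m^{1/4}.\tag{5}$$

Initially this holds with $m=10^{10}$ and $\xi=0$. A cycle will replace $m$ by $m^{10}$ and move $\xi$ by at most $2/m$, so $|\xi|\le1$ throughout.

First present $z=z(\xi)$ for $n=\lceil\Gamma m^9\rceil$ rounds. Its score rises by at most $\ln(1+4m^9)$. The resulting matrix satisfies $z^\top A^{-1}z\le1/n$. The vector $v=f-\xi p$ is orthogonal to $z$, so $v^\top Av\le2m\Gamma$ still holds. Since $f^\top v=1$, Cauchy–Schwarz gives

$$\phi:=f^\top A^{-1}f\ge\frac1{2m\Gamma},\qquad Q:=\sqrt{n\phi}\ge\frac{m^4}{\sqrt2}.$$

If $|f^\top w|<Q/20$, increase $\xi$ by $2/Q$ and present $z'=z+2f/Q$ for $n$ rounds. Before these rounds, the score of $z'$ exceeds that of $z$ by at most $0.1$, and

$$z'^\top A^{-1}z'\le9/n,\qquad f^\top A^{-1}z'\ge2\phi/Q-\sqrt{\phi/n}=Q/n.$$

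By (4), the score rises by at most $\ln10$, while $f^\top w$ rises by at least $Q/10$.

Whether or not this second block was needed, we now have $|f^\top w|\ge Q/20$. All scores in the cycle, including the current score of $z(\xi)$, are at most

$$-m^{1/4}+\ln(1+4m^9)+2.5\le-1.$$

Move $\xi$ by $1/m$ in the direction that lowers the score. The new score is at most $-Q/(20m)\le-m^{5/2}$. Also $A\preceq(m\Gamma+4n)I\preceq m^{10}\Gamma I$. This is (5) with $m^{10}$ in place of $m$. ■

### B. Proof of Theorem 1

Denote the three terms of $\Psi$ by $\Psi_1,\Psi_2,\Psi_3$. They satisfy

$$\Psi_1\Psi_2=\gamma K,\qquad\Psi_3^2=\frac{T^3}{\lambda\gamma},\qquad\Psi_2\Psi_3^2=\frac{T^3K}{\gamma}.\tag{6}$$

*Upper bound.* If $\Psi\le T/(2\sqrt\rho)$, then (6) gives $G/\gamma\le3/4+1/8$, so Lemma 1 applies.

Take $v=u/\lambda$ in (2). An active round has regret at most $\lambda\delta_t$, and an inactive round has regret at most $0$. We have $\delta_t^2\le2/\lambda^2+2a_t^2$, and Lemma 1 gives $\sum a_t^2\le\frac43G\sqrt{G/\gamma}$. Summing (2) yields

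$$R(\eta)\le\frac1{2\eta}+\frac{\lambda K}2+\frac T\lambda+\frac{4\lambda G^{3/2}}{3\sqrt\gamma}.$$

Here $T/\lambda=\Psi_3/\sqrt{\eta T}\le\Psi_3$. The last term is $O(\Psi_2+\Psi_3)$, because $G\le K+3\rho T/\lambda$ and $K\le\gamma$.

*Lower bound.* We use three streams, all with positive labels. A stream that stops early is padded with zero vectors, which add no regret.

(i) Present $e_1$ while $e_1^\top\mu_t\le1/2$, and compare with $u=e_1$. Each such round has regret at least $1/2$. Since

$$e_1^\top\mu_t\le\lambda\ln(1+(t-1)/\gamma)\le\eta(t-1),$$

we obtain $R(\eta)\ge\frac14\min\{T,\Psi_1\}$. If $\lambda\ln(1+T/\gamma)\le1/2$, we obtain $R(\eta)\ge T/2$.

The other two streams are compared with $u=0$, so an active round has regret $-\lambda a_t$.

(ii) Let $d'=\min\{d,\lfloor T/2\rfloor\}$ and $n=\lfloor T/d'\rfloor\ge2$. For each $i\le d'$, present $\pm e_i$ for $n$ rounds, with signs that make the scores nonpositive. The $k$th update changes coordinate $i$ by $1/(\gamma+k)$ in absolute value. Hence rounds $k$ and $k+1$ together have regret at least $\lambda/(\gamma+k)$. Using $n-1\ge T/(3d')$,

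$$R(\eta)\ge\frac{\lambda d'}2\ln\Big(1+\frac{n-1}{\gamma+1}\Big)\ge\frac{\lambda d'}{12}\ln\Big(1+\frac T{d'\gamma}\Big)\ge\frac{\Psi_2}{36}.$$

When $d'<d$, the last step uses $T/(d'\gamma)\le3$ and $K\le T/\gamma$.

(iii) It remains to prove $R(\eta)=\Omega(\min\{T,\Psi_3\})$. By (i), we may assume $\eta T\ge20$. We work in one coordinate. Put

$$\bar\lambda=\max\{\lambda,20\},\qquad W=\sqrt{T/(\bar\lambda\gamma)}.$$

First present $\lfloor T/2\rfloor$ copies of $\sqrt{\gamma/(\bar\lambda T)}\le1$. By (4), the scores are at most $1/(2\bar\lambda)$. All these rounds are therefore active, and their total regret is at least $-T/4$. Afterwards $w\ge W/5$ and $A\le1.5\gamma$. Now present $-1$ until $w\le0$ or time runs out. There are three cases.

*Case 1: $\lambda\ge20$ and $w$ becomes nonpositive.* At that moment $Aw^2\le1/A$, and $1/A$ is the last $q_t$. By (2) with $v=0$, the total regret is at least $\frac\lambda2\sum a_t^2$. Each update lowers $w$ by at most $1/\gamma$, so at least $\gamma W/10$ rounds have $|a_t|\ge W/10$. The regret is therefore at least $\lambda\gamma W^3/2000=\Psi_3/2000$.

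*Case 2: $\lambda\ge20$ and $w$ stays positive.* Each of at least $T/2$ updates lowers $w$ by at least $1/(1.5\gamma+T)$. The second phase therefore has regret at least

$$\frac{\lambda T^2}{8(1.5\gamma+T)}\ge T.$$

*Case 3: $\lambda<20$.* Put $\tau=T/\gamma$ and $L=\ln(1+\tau)$. Choose an absolute constant $\tau_0$ such that $\sqrt{\tau/20}\ge15L$ whenever $\tau\ge\tau_0$. If $\tau<\tau_0$, then $\eta T<20\tau_0$, and (i) gives linear regret. So does (i) if $\lambda L\le1/2$. Otherwise $w$ starts the second phase at $3L$ or above and falls by at most $L$. Each of at least $T/2$ rounds then has regret at least $2\lambda L\ge1$, so the total is at least $T/4$.

*Tuning.* Let $m=\max\{\sqrt{\gamma K},\,T(K/\gamma)^{1/3}\}$. By (6), $\Psi\ge m$ always, and $\Psi\le3m$ when $\eta$ is chosen so that $\Psi_2=m$.

If $\gamma\ge T$, then $\gamma K\asymp T$. If $\gamma<T$, then $\gamma K\le T$ and $T(K/\gamma)^{1/3}=\Omega(T^{2/3})$. In both cases $m\asymp\sqrt T+T(K/\gamma)^{1/3}$. Finally, $\eta=1/T$ keeps $\|\mu_t\|\le1$ and gives regret at most $(\rho+1)T$. This covers the case $3m>T/(2\sqrt\rho)$. ■

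### C. Proof of Theorem 2

Under either convention, an active round increases $(\Sigma^{-1})_{ii}$ by an amount between $x_{t,i}^2/(2\gamma)$ and $x_{t,i}^2/\gamma$.

*Upper bound.* The choice $\eta=1/T$ again gives $O(T)$. For $\gamma\ge T$, take $\eta=T^{-1/2}$ and let $U_t=\|\mu_t-u\|^2_{\Sigma_t^{-1}}$. In active rounds,

$$U_{t+1}\le(1+1/\gamma)U_t-2\eta z_t^\top(u-\mu_t)+\eta^2.$$

Since $z_t^\top(u-\mu_t)\ge-1-\rho$, this first gives $U_t=O(\sqrt T)$. Summing it then bounds the regret by

$$\frac{2+T\max_tU_t/\gamma}{2\eta}=O(\sqrt T+T^2/\gamma).$$

*Lower bound.* The streams of Appendix B are parallel to the axes, so the diagonal and full algorithms agree on them. They give $\Omega(\sqrt T)$ for every $\eta$. They give $\Omega(T)$ if $\eta T\le1600$, and also if $\lambda\le1$, because $\Psi_1\Psi_3^2=T^3/\lambda^2$.

In the remaining case, let $n=\lfloor T/3\rfloor$, $g=(e_1+e_2)/\sqrt2$ and $f=(e_1-e_2)/\sqrt2$. We use positive labels and compare with $0$. Multiples of $g$ and $f$ keep $\Sigma$ equal to a scalar $\sigma$ on their span. Let $\sigma_j$ be its value after phase $j$.

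1. Present $g/\sqrt{\eta T}$ for $n$ rounds. The outputs $\mu_t^\top z_t$ are at most $1/3$, so all rounds are active. Also $\sigma_1\ge1/2$, so $m_t=g^\top\mu_t$ ends at a value $m\ge\sqrt{\eta T}/10\ge4$. The gain over the comparator is at most $n/3$. It is also at most $\sum_t m_t(m_{t+1}-m_t)/(\eta\sigma_1)\le m^2/(2\eta\sigma_1)$.
2. Present $\pm f$ for $n$ rounds with nonpositive scores. The regret is nonnegative, $g^\top\mu$ is unchanged, and $1/\sigma_2\ge1/\sigma_1+n/(4\gamma)$.
3. Present $-g$ while $g^\top\mu>0$, for at most $n$ rounds. The regret is at least $\sum_{k=0}^{n-1}(m-k\eta\sigma_2)^+\ge\min\{m^2/(2\eta\sigma_2),\,nm/2\}$.

The total regret is at least $\min\{m^2n/(8\eta\gamma),\,n\}=\Omega(\min\{T^2/\gamma,T\})$. ■

### D. Proof of Theorem 3

(a) Every mistake is an active round, and $\rho_t\le\ell_t(u)+u^\top z_t$. By (3) and Lemma 1,

$$\sum_tu^\top z_t=u^\top A_{T+1}w_{T+1}-\sum_ta_tu^\top z_t\le\|u\|_{A_{T+1}}\sqrt G+\frac43G\max_t|u^\top x_t|.$$

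Expanding $\|u\|_{A_{T+1}}^2$ gives the claim.

(b) All scores below are nonpositive. Every round is therefore active, and $(w_t,A_t)$ does not depend on $\eta$, $\rho$ or the labels. Let $C_1=6400^2$ and $H=\mathrm{span}(e_1,\dots,e_{d-2})$.

In the first stage, consider in each round a plane spanned by eigenvectors for the two smallest eigenvalues of $A|_H$. Present a unit vector of this plane that is orthogonal to $w$. After $k$ rounds, $A|_H-\gamma I$ has trace $k$, so both eigenvalues are at most $\gamma+k/(d-3)\le\gamma+4k/d$. By (2), after $n$ rounds,

$$E:=\|w\|_A^2=\sum_t q_t\ge\sum_{k=0}^{n-1}\frac1{2\gamma+4k/d}\ge\frac d4\ln\Big(1+\frac{2n}{d\gamma}\Big).$$

Stop at the first time $n_1$ with $E\ge C_1\gamma$. Then

$$C_1\gamma\le E\le n_1\le d\gamma(\exp(4C_1\gamma/d)-1).$$

In the second stage, let $f=e_{d-1}$ and fix

$$z=\frac{\sqrt\gamma f-Aw/\sqrt E}{\sqrt{2n_1}}.$$

Then $\|z\|^2\le(2\gamma+n_1)/(2n_1)\le1$, $z^\top A^{-1}z=1/n_1$ and $z^\top w=-\sqrt{E/(2n_1)}$. Present $z$ for $n_2=\lfloor\sqrt{En_1/2}\rfloor\le n_1$ rounds. By (4), its score stays nonpositive, and afterwards

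$$f^\top w\ge\frac{n_2}{2\sqrt{2n_1\gamma}}\ge\frac18\sqrt{E/\gamma}\ge800.$$

Apply Lemma 2 with $p=-f/2$ and $f_0=e_d$. Every later round is a mistake and satisfies $-f^\top z_t=1/2$. Take $n_0=n_1+n_2$ and $C=4C_1$. ■

### E. Proof of Theorem 4

Put $r=\rho/\lambda$, so that $4\theta_c=2r+1/\gamma$.

(a) The hypothesis implies $r<2\theta$. Let $u$ be a unit separator, and set $c=(2+r)/(1+\theta)<2$ and $v=cu$. The potential $\|w_t-v\|_{A_t}^2$ starts at $\gamma c^2$.

While the potential is at most $\gamma c^2$, we have $\|w_t-v\|\le c$. Every active round then satisfies

$$2-c=c\theta-r\le\delta_t\le c.$$

By (2), the potential falls by at least

$$c(2-c)-\frac1\gamma=\frac{(2+r)(2\theta-r)}{(1+\theta)^2}-\frac1\gamma\ge4\Big(\frac\theta{(1+\theta)^2}-\theta_c\Big)>0.$$

The potential is nonnegative and starts below $4\gamma$, which proves (a).

(b) Fix $\kappa=2+\varepsilon$. We first prove the following statement.

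**Claim.** *There is $\theta_1>0$ such that, whenever $\theta\le\theta_1$, $a\ge0$ and $2a+1/\gamma=2\kappa\theta$, some infinite, finite-dimensional sequence has the following properties. It has margin $\theta$. If (1) is applied in every round, all scores are at most $a$, and all but finitely many are at most $-1$.*

The asymptotic notation below refers to $\theta\to0$ with $\kappa$ fixed, uniformly in $a$, $\gamma$ and the round. Note that $a\le\kappa\theta$ and $1/\gamma\le2\kappa\theta$. Fix a unit vector $u$; every example will satisfy $u^\top z=\theta$. Write

$$B=A/\gamma,\qquad V=w^\top Bw\ge\|w\|^2,\qquad w=\omega u+\bar w\ \text{ with }\bar w\perp u.$$

*Step 1: reaching $\|\bar w\|>2$.* Put $h=\theta/\gamma$, $J=\theta^{-1/3}$ and $N=\lceil\kappa/h\rceil$. Take orthonormal vectors $f_1,\dots,f_N\perp u$. For $t\le N$, present the unit vector

$$z_t=\theta u+\alpha_t\frac{\bar w_t}{\|\bar w_t\|}+\sqrt{1-\theta^2-\alpha_t^2}\,f_t,\qquad\alpha_t=\frac{\min\{a,J\theta\sqrt{V_t}\}-\theta\omega_t}{\|\bar w_t\|}.$$

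For $t=1$, take $\alpha_1=0$ and omit the middle term. The score is $a_t=\min\{a,J\theta\sqrt{V_t}\}$.

We prove by induction that $\|\bar w_t\|\ge\sqrt{V_t}/2>0$ for $t\ge2$. Suppose this holds for $2\le t\le n$, where $1\le n\le N$. Then $|\alpha_t|\le2(J+1)\theta\le4\theta^{2/3}$, so the first $n$ examples are well defined.

Split the matrix with rows $z_1,\dots,z_n$ into the $f_t$ terms and the rest. The first part has operator norm at most $1$. The second has squared Frobenius norm $O(N\theta^{4/3})=O(\gamma\theta^{1/3})$. Hence

$$\|B_{n+1}-I\|=o(1),\qquad q_t\ge(1-o(1))/\gamma\quad(t\le n).$$

By (2), $V_{t+1}-V_t\ge(2a_t+q_t)/\gamma>0$. There are two kinds of rounds.

- If $a_t<a$, the increment is at least $2Jh\sqrt{V_t}+J^2h^2$, since $J\theta\to0$. So $\sqrt{V_t}$ grows by at least $Jh$.
- If $a_t=a$, the increment is at least $(2\kappa-o(1))h$.

Since $V_t$ increases, the rounds of the first kind come first. Suppose there are $n'$ of them among the first $n$, and put $\sigma'=n'h$ and $\sigma=nh\le\kappa+h$. In those rounds $\sqrt{V_t}<\kappa/J$, so $\sigma'\le\kappa/J^2+h=o(1)$. Therefore

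$$V_{n+1}\ge J^2\sigma'^2+(2\kappa-o(1))(\sigma-\sigma')\ge\tfrac32\sigma^2.\tag{7}$$

The last step uses $\sigma^2=\sigma'^2+(\sigma+\sigma')(\sigma-\sigma')$.

By (3), $u^\top B_{n+1}w_{n+1}=h\sum_{t\le n}(1+a_t)=(1+o(1))\sigma$. Together with $\|B_{n+1}-I\|=o(1)$ and (7), this gives $\omega_{n+1}=\sigma+o(\sqrt{V_{n+1}})$. Thus

$$\|\bar w_{n+1}\|^2=(1+o(1))V_{n+1}-\sigma^2\ge V_{n+1}/4,$$

which completes the induction.

At $n=N$, (7) gives $V\ge2\kappa^2-o(1)$, while (2) gives $V\le N(a^2+2a+1/\gamma)/\gamma=2\kappa^2+o(1)$. So, for some unit vector $g_0\perp u$, Step 1 ends with

$$w=\kappa u+\kappa g_0+o(1),\qquad\|B-I\|=o(1).\tag{8}$$

*Step 2: amplification in a limiting system.* Define $R_0=\kappa$ and $R_{i+1}=2\exp(R_i/2-1)$. This sequence increases to infinity, because $\kappa>2$ and $2\exp(R/2-1)>R$ for every $R>2$. Fix $k$ with $R_k>1000$. Extend $g_0$ by fresh vectors orthogonal to $u$ to an orthonormal system $g_0,\dots,g_k$, and let $F$ be its span.

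For $z\in F$ and $\tau>0$, define a *block* on states $(w,B)$ over $F$, with $B\succeq I$, by

$$\Phi_{z,\tau}(w,B)=\Big(w+B^{-1}z\int_0^\tau\frac{d\xi}{1+\xi\,z^\top B^{-1}z},\ \ B+\tau zz^\top\Big).$$

Call the block *admissible* if $\|z\|<1$ and the final score of $z$ is negative. Let $\mathcal S$ be the closure of the set of states reachable from $(\kappa g_0,I)$ by finitely many admissible blocks. Since $\Phi$ is continuous and admissibility is an open condition, admissible blocks map $\mathcal S$ into $\mathcal S$. This gives two operations.

*Pumping.* Suppose $(Rg,B)\in\mathcal S$ with $\|g\|=1$, $Bg=g$ and $R>2$. Take $\tau=\exp(R-2)-1$ and $z=-cg$, and let $c\uparrow1$. The final score tends to $-2$, so $(2g,B+\tau gg^\top)\in\mathcal S$. In the new metric, $2g$ has length $2\exp(R/2-1)$.

*Projection.* Suppose $(w,B)\in\mathcal S$, and let $w+v$, with $v\ne0$, be the $B$-orthogonal projection of $w$ onto a line through the origin. Then $v^\top Bw=-\|v\|_B^2$. Take $z=\beta Bv$ and $\tau=c/\beta$, with $0<c<1$ and $\beta>0$ small. The final score is at most $\beta(c-1)\|v\|_B^2<0$. Letting $\beta\downarrow0$ and then $c\uparrow1$ shows that $(w+v,B)\in\mathcal S$.

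A succession of $j$ projections, each through the angle $\pi/(2j)$, turns $w$ through a right angle in the metric $B$. It multiplies the length by $\cos^j(\pi/(2j))$, which tends to $1$.

Now suppose $(R_ig_i,B)\in\mathcal S$, where $B$ fixes $g_i,\dots,g_k$. Pumping and then turning toward $g_{i+1}$ gives $(R_{i+1}g_{i+1},B')\in\mathcal S$, where $B'$ fixes $g_{i+1},\dots,g_k$. By induction, some finite list of admissible blocks leads from $(\kappa g_0,I)$ to a state with $g_k^\top w>1000$. In the coordinates $g_0,\dots,g_k$, this list depends only on $\kappa$.

*Step 3: returning to the algorithm.* Starting from (8), replace each block $(z,\tau)$ in the list by $\lceil\tau\gamma\rceil$ copies of $z+\theta u$. These vectors have norm at most $1$ for small $\theta$.

Formula (4) is the formula for $\Phi$ with a Riemann sum of mesh $1/\gamma=o(1)$ in place of the integral. On $B\succeq I$ and $\|z\|\le1$, the map $\Phi$ is Lipschitz in $(w,B,z)$ for the Euclidean and operator norms. Its Lipschitz constant depends on $\tau$ but not on the dimension.

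Extend the limiting states by the component $\kappa u$ and by the identity on $F^\perp$. After each of the finitely many blocks, the true state is then within $o(1)$ of the limiting state. For small $\theta$, the final score of each block is negative, and by monotonicity so are all its scores.

At the end, $p=\theta u-g_k/2$ satisfies $\|p\|\le1/\sqrt2$ and $p^\top w\le-400$. Lemma 2, with one more fresh direction orthogonal to $u$ and $p$, proves the Claim.

*Step 4: general parameters.* Decrease $\theta_1$ if necessary so that $\gamma_1=1/(2\kappa\theta_1)\ge1$, and put $\theta_0=\theta_1/\sqrt{\gamma_1}$. The hypothesis of (b) gives $2\kappa\theta<2r+1/\gamma$.

If $\gamma\ge\gamma_1$, apply the Claim with

$$\theta'=\max\{\theta,1/(2\kappa\gamma)\}\le\theta_1,\qquad a=\kappa\theta'-1/(2\gamma)\in[0,r).$$

Give the examples of Step 1 positive labels, and label the others arbitrarily. Every round is then active, so ARCSOGD follows the constructed trajectory.

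If $\gamma<\gamma_1$, take the sequence from the Claim for $\theta_1$, $a=0$ and $\gamma_1$. Multiply every example by $\sqrt{\gamma/\gamma_1}$. By the invariance used in Lemma 2, the scores under $\gamma$ equal the original scores under $\gamma_1$, so every round is active. The margin is at least $\theta_0\ge\theta$. ■

## References

[1] P. Zhao, F. Zhuang, M. Wu, X.-L. Li, and S. C. H. Hoi, "Cost-sensitive online classification with adaptive regularization and its applications," in *ICDM*, 2015.

[2] J. Wang, P. Zhao, and S. C. H. Hoi, "Cost-sensitive online classification," *IEEE Trans. Knowl. Data Eng.*, vol. 26, no. 10, pp. 2425–2438, 2014.

[3] K. Crammer, A. Kulesza, and M. Dredze, "Adaptive regularization of weight vectors," in *NIPS*, 2009.

[4] P. Zhao, Y. Zhang, M. Wu, S. C. H. Hoi, M. Tan, and J. Huang, "Adaptive cost-sensitive online classification," *IEEE Trans. Knowl. Data Eng.*, vol. 31, no. 2, pp. 214–228, 2019.

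[5] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Symposium on the Mathematical Theory of Automata*, 1962.

[6] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Comput.*, vol. 34, no. 3, pp. 640–668, 2005.

[7] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, pp. 169–192, 2007.

[8] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford, "Efficient second order online learning by sketching," in *NIPS*, 2016.

[9] Z. Mhammedi and K. Gatmiry, "Quasi-Newton steps for efficient online exp-concave optimization," in *COLT*, 2023.

[10] Y.-H. Wang, P. Zhao, and Z.-H. Zhou, "A simple, optimal and efficient algorithm for online exp-concave optimization," in *COLT*, 2026.

[11] H. Bai, Y. Zhang, and L. Zhang, "Online Newton Step without Mahalanobis projections," arXiv:2612.36679, 2026.

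[12] F. Orabona and D. Pál, "Scale-free online learning," *Theor. Comput. Sci.*, vol. 716, pp. 50–69, 2018.

[13] E. Kopecká and V. Müller, "A product of three projections," *Studia Math.*, vol. 223, pp. 175–186, 2014.
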